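# Tight Generalization Error and Uniform Stability of GD and SGD with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case generalization error of gradient descent (GD) with stochastic rounding on convex, Lipschitz, and smooth losses, when each update is at most of the order of the grid spacing. For $n$ samples, dimension $d$, learning rate $\eta$, and $T$ iterations, let $N=\eta T\sqrt d$. The error is
$$\min\{N^{3/2}/n,\ N/n^{3/4},\ \sqrt{Nd/n},\ \sqrt N\}.$$
In particular, a fixed number of iterations requires $n\asymp d^{2/3}$ samples, whereas exact GD has no dimension dependence. For stochastic gradient descent (SGD) with $\eta=1$, the error is $d^{1/4}T\sqrt{\min\{T,d\}}/n$. We also prove that the general stability bounds of Shin and Park (2026) for both algorithms cannot be improved. The lower bounds come from a smooth convex loss on which the variance of the rounding noise stores an error-correcting encoding of the dataset.

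## 1 Introduction

On convex, Lipschitz, and smooth losses, GD and SGD have generalization error $O(\eta T/n)$ in every dimension (Hardt et al., 2016; Chen et al., 2018). The reason is that a gradient step does not expand distances, which makes both methods stable in the sense of Bousquet and Elisseeff (2002). Without smoothness, one sample can separate two trajectories by $\eta\sqrt T$ (Bassily et al., 2020), and GD can overfit (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Burla and Livni, 2026).

Low-precision training stores the parameters on a grid. Updates smaller than the grid spacing are then usually rounded at random, so that they are preserved in expectation (Gupta et al., 2015). Kim and Park (2026) showed that, on quadratic objectives, the resulting noise can spread from one coordinate to a constant fraction of all coordinates and persist. Their results concern optimization only.

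Shin and Park (2026) studied generalization in this model. They proved stability upper bounds that grow as $T^{3/2}/n$, and smaller, tight bounds for separable losses. Their stability lower bounds use affine losses, and their generalization lower bound is for one iteration. This leaves two questions. Can the general upper bounds be reduced to the separable ones? And does stability describe the generalization error?

### 1.1 Our contributions

We answer both questions in the parameter regime of Table 1 of Shin and Park (2026). Below, SR-GD and SR-SGD are the two algorithms with stochastic rounding.

- We find the worst-case generalization error of SR-GD with no logarithmic gaps (Theorem 1). It has an intermediate regime with rate $n^{-3/4}$.
- We find the corresponding rate for SR-SGD (Theorem 2). The two algorithms have the same rate in exact arithmetic, but differ polynomially after rounding.
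- We show that both general stability bounds of Shin and Park are tight, even when stability is measured in loss values (Theorem 3).

**Table 1.** Worst-case bounds up to constants, with $N=\eta T\sqrt d$. The two middle columns are from Shin and Park (2026).

| Quantity | Previous lower bound | Previous upper bound | Exact order (this paper) |
|---|---|---|---|
| SR-GD, $\varepsilon_g$ | $\sqrt N/n$ for $T=1$ | $\min\{N^{3/2}/n,\sqrt N\}$ | $\min\{N^{3/2}/n,N/n^{3/4},\sqrt{Nd/n},\sqrt N\}$ |
| SR-SGD, $\varepsilon_g$ ($\eta=1$) | $d^{1/4}/n$ for $T=1$ | $d^{1/4}T^{3/2}/n$ | $d^{1/4}T\sqrt{\min\{T,d\}}/n$ |
| SR-GD, $\varepsilon_{uas}$ | $\min\{N/n,\sqrt{N/n}\}$ | $\min\{N^{3/2}/n,\sqrt N\}$ | $\min\{N^{3/2}/n,\sqrt N\}$ |
| SR-SGD, $\varepsilon_{uas}$ | $\sqrt{TN}/n$ | $T\sqrt N/n$ | $T\sqrt N/n$ |

## 2 Preliminaries

### 2.1 Notations and problem setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for an all-ones vector, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For a dataset $S=(z^1,\dots,z^n)\sim\mathcal D^n$, the empirical and population losses are $f(w;S)$ and $f(w;\mathcal D)$.

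We use the grid $\mathbb Z^d$ and losses $f(\cdot;z)$ that are convex, $2$-Lipschitz, and $1$-smooth on $\mathbb R^d$. Throughout,
$$d^{-1/2}\le\eta\le1,\qquad N=\eta T\sqrt d .$$
For grid spacing $\Delta$, Lipschitz constant $L$, and smoothness $L/(2\Delta)$, apply our results to $\frac2{L\Delta}f(\Delta w;z)$ with learning rate $\eta L/(2\Delta)$.

### 2.2 GD and SGD with stochastic rounding

The operator $\mathsf{SR}$ rounds each coordinate independently to an adjacent integer, without bias. Hence $\mathbb E\|\mathsf{SR}(g)-g\|^2\le\|g\|_1$. Starting from $w_0=0$, SR-GD and SR-SGD iterate
$$w_{t+1}=w_t-\mathsf{SR}(\eta\nabla f(w_t;S))\quad\text{and}\quad w_{t+1}=w_t-\mathsf{SR}(\eta\nabla f(w_t;z^{j_t})),$$
respectively, where the $j_t$ are independent and uniform on $[n]$. The output is $A(S)=w_T$.

### 2.3 Generalization error and algorithmic stability

The generalization error is $\varepsilon_g=|\mathbb E[f(A(S);\mathcal D)-f(A(S);S)]|$. Uniform stability and uniform argument stability are
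$$\varepsilon_{us}=\sup_{S,S',z}\mathbb E[f(A(S);z)-f(A(S');z)],\qquad \varepsilon_{uas}=\sup_{S,S'}\mathbb E\|A(S)-A(S')\|,$$
where $S,S'$ differ in one sample and the two runs share their randomness. We have $\varepsilon_g\le\varepsilon_{us}\le2\varepsilon_{uas}$. We write $\mathcal E_g,\mathcal E_{us},\mathcal E_{uas}$ for the suprema of these quantities over sample spaces, losses, and distributions.

In our normalization, the general bounds of Shin and Park (2026, Section 4) give
$$\mathcal E^{\text{SR-GD}}_{uas}\le\frac{12\eta T}n+\min\Big\{1,\frac{4N}n\Big\}\sqrt{1+4N},\qquad \mathcal E^{\text{SR-SGD}}_{uas}\le\frac{16\eta T}n+\frac{2T\sqrt N}n.\tag{1}$$

## 3 Generalization error of SR-GD and SR-SGD

In all three theorems, $C$ is a sufficiently large universal constant.

**Theorem 1.** *Let $n,d,T\ge C$ and $\eta T\le n$. Then*
$$\mathcal E_g^{\text{SR-GD}}\asymp\min\Big\{\frac{N^{3/2}}n,\ \frac N{n^{3/4}},\ \sqrt{\frac{Nd}n},\ \sqrt N\Big\}.$$

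The first term is the smallest for $N\le\sqrt n$, and the second for $\sqrt n\le N\le\sqrt n\min\{d,n\}$. The last is attained when $d\ge n$ and $N\ge n^{3/2}$. Rounding displaces the output by $O(\sqrt N)$, so in that regime a constant fraction of the displacement becomes generalization error.

For $\eta=1$ and fixed $T\ge C$, the error stays bounded as $d\to\infty$ if and only if $n\gtrsim d^{2/3}$. The earlier bounds gave the exponents $1/4$ (necessary, for $T=1$) and $3/4$ (sufficient).

For the upper bound, we show that the trajectory reveals $O(N/\sqrt n)$ nats about one half of the data, using the other half to predict the updates. Such subsample priors were used by Negrea et al. (2019) and, for floored GD, by Luo et al. (2022). We combine this with the information argument of Xu and Raginsky (2017), and with localization around the population trajectory as in Amir et al. (2022).

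For the lower bound, one block of parameters records $m$ bits about the data, and another block stores their encoding. A maximum over codewords, due to Feldman (2016), turns the encoding into a generalization gap. This outline comes from the nonsmooth lower bounds cited above, most closely Burla and Livni (2026). Their way of writing the codeword is unavailable here, since a smooth convex gradient step cannot send nearby records to distant codewords.

We therefore write the codeword in the *variance* of the iterate. A loss that makes $y+y'$ oscillate between $0$ and $1$ causes $y-y'$ to perform a random walk with no drift. Adding curvature of order $1/(\eta T)$ barely changes the mean trajectory. On the grid, however, it gives enough slack in the convexity inequalities to start these walks in a set of locations that depends arbitrarily on the record. See Appendices A and B.2.

The same construction, with a different recording block, applies to SR-SGD.

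**Theorem 2.** *Let $\eta=1$, $d\ge C$, and $C\le T\le n/C$. Then*
$$\mathcal E_g^{\text{SR-SGD}}\asymp\frac{d^{1/4}\,T\sqrt{\min\{T,d\}}}{n}.$$

For fixed $d$ and $T\le\sqrt n$, SR-SGD keeps the exact-arithmetic rate $T/n$, while SR-GD has rate $T^{3/2}/n$. For fixed $T$, SR-SGD needs $d^{1/4}$ samples rather than $d^{2/3}$. The proof is in Appendices A and B.3.

## 4 Uniform stability of SR-GD and SR-SGD

**Theorem 3.** *Let $d\ge C$ and $C\le T\le n$. Then*
$$\mathcal E_{us}^{\text{SR-GD}}\asymp\mathcal E_{uas}^{\text{SR-GD}}\asymp\min\Big\{1,\frac Nn\Big\}\sqrt N,\qquad \mathcal E_{us}^{\text{SR-SGD}}\asymp\mathcal E_{uas}^{\text{SR-SGD}}\asymp\frac{T\sqrt N}n.$$

Thus the improved bounds for separable losses do not extend to general losses. Since $\varepsilon_{us}$ depends only on the marginal laws of the two runs, a different coupling cannot improve (1) either. The proof is in Appendix B.4.

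Comparing the three theorems identifies when stability gives the correct generalization rate. For SR-GD, this happens exactly when $N\lesssim\sqrt n$, or when both $N\gtrsim n^{3/2}$ and $d\gtrsim n$. For SR-SGD with $\eta=1$, it happens exactly when $d\gtrsim T$.

## 5 Discussions

**Limitations.** Our hard losses depend on $n,d,T,\eta$, and the constants are very large. The results concern the generalization gap of the last iterate, and do not determine the excess risk or the behavior of averaged iterates. Theorem 2 is proved only for $\eta=1$.

**Extension to finer grids.** Our normalization corresponds to $\eta L\le2\Delta$. We do not know the exact rates when $\eta L/\Delta$ grows with the other parameters.

## 6 Conclusion

We obtained matching bounds for the generalization error and stability of GD and SGD with stochastic rounding. The existing stability bounds are optimal, but they can overestimate the generalization error polynomially. Unbiased rounding can cause overfitting on smooth convex losses because the location of its noise can depend on the data.

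## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- I. Amir, R. Livni, N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.
- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
- Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.
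- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- N. Kim, S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
- X. Luo, B. Luo, J. Li. Generalization bounds for gradient methods via discrete and continuous prior. arXiv:2205.13799, 2022.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058, 2024.
- J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.
- A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming 161, 2017.
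- A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## A Proofs of the upper bounds

Equation (1) gives the upper bounds in Theorem 3 and the term $N^{3/2}/n$ in Theorem 1.

For the remaining terms, let $\bar w_t$ be the exact GD iterates on $f(\cdot;\mathcal D)$, and let $a_t=\|w_t-\bar w_t\|_{L^2}$. For both algorithms, $w_{t+1}$ equals $w_t-\eta\nabla f(w_t;S)$ plus conditionally centered noise of second moment at most $2\eta\sqrt d+4\eta^2\le6\eta\sqrt d$. The exact step is non-expansive, and $\|\nabla f(\bar w_t;S)-\nabla f(\bar w_t;\mathcal D)\|_{L^2}\le2/\sqrt n$. Hence $a_{t+1}^2\le(a_t+2\eta/\sqrt n)^2+6\eta\sqrt d$. By induction and $\eta T\le n$,
$$a_T\le2\eta T/\sqrt n+\sqrt{6N}\le5\sqrt N.\tag{2}$$
Subtracting $f(\bar w_T;z)$ from the loss changes neither the iterates nor $\varepsilon_g$. In this appendix we may therefore assume $|f(w;z)|\le2\|w-\bar w_T\|$.

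### A.1 Bounds from uniform convergence

Let $J\subset[n]$ be the set of indices that the algorithm uses. Then $|J|\le n_*$, where $n_*=n$ for SR-GD and $n_*=T$ for SR-SGD. Given the indices, the unused samples are independent of $w_T$, so
$$\varepsilon_g=\Big|\mathbb E\,\frac1n\sum_{j\in J}\big(f(w_T;\mathcal D)-f(w_T;z^j)\big)\Big|.\tag{3}$$
Let $Y_r$ be the supremum of $|\frac1n\sum_{j\in J}(f(w;\mathcal D)-f(w;z^j))|$ over $\|w-\bar w_T\|\le r$. Given $J$, this process has subgaussian increments with parameter $O(\sqrt{n_*}\|w-w'\|/n)$. Dudley's entropy bound and the trivial estimate $Y_r\le4rn_*/n$ give $\|Y_r\|_{L^4}\lesssim r\min\{n_*,\sqrt{dn_*}\}/n$.

With $r_i=2^i\sqrt N$, Hölder's inequality and (2) yield
$$\varepsilon_g\le\mathbb EY_{r_0}+\sum_{i\ge1}\|Y_{r_i}\|_{L^4}\,\mathbb P(\|w_T-\bar w_T\|>r_{i-1})^{3/4}\lesssim\frac{\sqrt N\min\{n_*,\sqrt{dn_*}\}}n.$$
This proves the upper bound in Theorem 2 and the last two terms in Theorem 1.

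### A.2 The bound $N/n^{3/4}$

We may assume $N\ge\sqrt n$, since otherwise $N^{3/2}/n$ is smaller. Split $S$ into its first $\lceil n/2\rceil$ samples $S_1$ and the remaining $n_2$ samples $S_2$. At step $t$, put $g=\eta\nabla f(w_t;S)$ and $g'=\eta\nabla f(w_t;S_1)$.

For SR-GD, the law of $(w_t,S)$ is invariant under permuting the samples. So $g'$ is distributed as the mean of a uniformly random subset of $\lceil n/2\rceil$ out of $n$ vectors with mean $g$ and norms at most $2\eta$. Thus $\mathbb E\|g-g'\|^2\le8\eta^2/n$.

The law of $\mathsf{SR}(g_i)$ is $p_{g_i}(l)=(1-|g_i-l|)_+$ on $l\in\{-2,\dots,2\}$. Let $\kappa=\eta/\sqrt{nd}$ and $q_i=(1-\kappa)p_{g'_i}+\kappa/5$. Then
$$\mathrm{KL}(p_{g_i}\|q_i)\le\chi^2(p_{g_i}\|q_i)\le\frac{25(|g_i-g'_i|+\kappa)^2}\kappa .$$
Since $q_i$ depends only on $(w_t,S_1)$, and $S_1$ is independent of $S_2$, the chain rule gives
$$I(S_2;w_T)\le I(S_2;w_1,\dots,w_T\mid S_1)\le50T\Big(\frac{8\eta^2}{n\kappa}+d\kappa\Big)=\frac{450N}{\sqrt n}.$$

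Let $X(w)=(f(w;\mathcal D)-f(w;S_2))/(2\|w-\bar w_T\|)$, with $X(\bar w_T)=0$. For fixed $w$, Hoeffding's lemma implies $\mathbb Ee^{n_2X(w)^2/4}\le\sqrt2$. The Donsker–Varadhan inequality then gives $\mathbb EX(w_T)^2\le4(I(S_2;w_T)+1)/n_2\lesssim N/n^{3/2}$. By symmetry and (2),
$$\varepsilon_g\le2a_T\|X(w_T)\|_{L^2}\lesssim N/n^{3/4}.\qquad∎$$

## B Proofs of the lower bounds

We define the loss and state three lemmas in Appendix B.1. We prove the theorems in Appendices B.2–B.4 and the lemmas in Appendices B.5–B.7.

### B.1 The loss function

**Parameters.** Fix $\beta=10^{-11}$ and $q=2/\beta^2$. We choose a large constant $C_1$, and then choose $C$ large in terms of $C_1$. Let $m\ge1$ be an integer with
$$C_1m\le\min\{d,N^{2/3}\}.\tag{4}$$
Set
$$k=\frac{4m}{\beta^4},\quad D=\Big\lfloor\frac d{6kq}\Big\rfloor,\quad P=\frac1{32\sqrt d},\quad\rho=\sqrt{\eta TPD},\quad R=\sqrt k\,\rho,$$
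$$\lambda=\beta P\sqrt{kD},\quad\theta=\min\Big\{\frac{\beta^4}{\eta T},16P^2D\Big\},\quad r=4P\sqrt{D/\theta},\quad T_1=\lfloor T/4\rfloor.$$
With constants independent of $C_1$, we have $D\asymp d/m$, $\rho^2\asymp N/m$, $R\asymp\sqrt N$, and $\lambda\asymp1$. Also $\lambda\le\beta$ and $\theta\le1/(384kq)$. For large $C_1$ and $C$,
$$D\ge2,\quad P\le\tfrac1{192},\quad \max\{1,\eta T\}\le\beta^2R^2,\quad 1\le r\le\min\{\rho,T/2\},\quad\frac{8k}{\eta^2T^2D}\le\theta.\tag{5}$$
The first three claims are immediate. For the fourth, $r^2=\max\{1,16P\rho^2/\beta^4\}$ and $16P\rho^2\le T$. In the fifth, the two sides have orders $m^2/N^2$ and $\min\{\sqrt d/N,1/m\}$, while (4) gives $(C_1m)^2\le N\sqrt d$ and $(C_1m)^3\le N^2$.

**Code.** Call the elements of $[k]\times[q]$ *cells*. For $s\in\{\pm1\}^m$, choose sets $c(s)$ of $k$ cells such that $|c(s)\cap c(s')|\le\beta^2k$ whenever $s\ne s'$. Graphs of independent random maps $[k]\to[q]$ have this property with positive probability, because each pair fails with probability at most $e^{-\beta^4k/2}=e^{-2m}$. For $m=1$, take the two sets disjoint.

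**Coordinates.** The parameter $w$ consists of three parts:

- a *sensor* $u=(u_1,\dots,u_m)$, with blocks $u_i\in\mathbb R^{D_0}$ and $D_0\le D$;
- a vector $\xi_b=(x_b,y_b,y_b')\in\mathbb R^{3D}$ for each cell $b$;
- a *clock* $\tau\in\mathbb R$.

These use at most $d$ coordinates, and the loss ignores the rest. Put $v_b=y_b-y_b'$.

The Huber function $h_r(x)$ equals $\|x\|^2/2$ if $\|x\|\le r$, and $r\|x\|-r^2/2$ otherwise. It is convex and $1$-smooth, and its gradient is the projection onto the ball of radius $r$.

A sensor has a state set $\mathcal U$, a reading $\pi(u)\in\mathbb Z^m$, a potential $\Psi$, and a level $\ell$. We use two kinds.

- *Sign sensor.* Here $D_0=D$, and $\mathcal U$ consists of the integer vectors in which each block is entrywise nonnegative or entrywise nonpositive. We take $\pi_i(u)=\operatorname{sgn}\langle\mathbf 1,u_i\rangle$, $\Psi(u)=\sum_ih_1(u_i)$, and $\ell=(1-\beta^2)m$.
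- *Counting sensor* (for $\eta=1$). Here $D_0=1$ and $\mathcal U=\{u\in\mathbb Z^m:\|u\|_1\le T\}$. We take $\pi(u)=u$, $\Psi(u)=\|u\|^2/2$, and $\ell=\sqrt{mT}/12$.

**Prescribed gradients.** For an integer point $a=(u,\xi)$, let $O(a)=\{b:\xi_b\ne0\}$ be the set of *occupied* cells. Call $a$ *admissible* if $\|a\|_\infty\le2T$, $u\in\mathcal U$, every $x_b\in\{0,1\}^D$, and $O(a)\subset c(s)$ for some $s$. Among these $s$, let $s(a)$ maximize $\langle s,\pi(u)\rangle$, with ties broken in a fixed order. Say that $a$ is *on* if $\|\pi(u)\|_1\ge\ell$.

Define
$$Q(a)=\Psi(u)+\sum_bh_r(\xi_b),\qquad\alpha_b=\frac{\min\{\|\xi_b\|,r\}}{2r}.$$
Let $\omega_{bj}$ be $-2$, $-\alpha_b$, $\alpha_b$, or $2$ according as $y_{bj}+y'_{bj}$ is $\le-1$, $0$, $1$, or $\ge2$. We use two vectors, whose unspecified entries are zero.

- $\gamma(a)$ equals $P\omega_{bj}$ in both coordinates $y_{bj}$ and $y'_{bj}$. It drives the random walks.
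- $p(a)$ equals $1/(2\eta TD)$ in every coordinate of $x_b$, provided $a$ is on and $b\in c(s(a))\setminus O(a)$. It occupies new cells.

**Lemma 4.** *There is a convex, $\frac14$-Lipschitz, $\frac12$-smooth function $H$ with $\nabla H(a)=\theta\nabla Q(a)+\gamma(a)-p(a)$ at every admissible $a$.*

**The loss.** The sample space is $\{0,\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. Let $Z^s(v)=k^{-1/2}\sum_{b\in c(s)}\|v_b\|$. For $z\ne0$, put
$$G_z^0(v,\tau)=\Big(\max_{s:\langle s,z\rangle=-1}Z^s(v)+\tau-\frac{\eta T}2\Big)_+,$$
and let $G_z(x)=\min_{x'}\{G_z^0(x')+\frac12\|x-x'\|^2\}$ be its Moreau envelope. Put $G_0=0$. The loss is
$$f(w;z)=H(u,\xi)-\frac\tau2-\frac1{\sqrt{D_0}}\sum_iz_i\langle\mathbf 1,u_i\rangle+\lambda G_z(v,\tau).$$
Since $G_z^0$ is convex and $\sqrt2$-Lipschitz, $G_z$ is convex and $1$-smooth in $(v,\tau)$, with $G_z^0-1\le G_z\le G_z^0$. As a function of $w$, it is $2$-Lipschitz and $2$-smooth. Hence $f$ is convex, $2$-Lipschitz, and $1$-smooth.

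**Dynamics.** Let $\tilde z_t$ be the mean of the samples used at step $t$. We consider two kinds of runs:

- the sign sensor, when each coordinate of $\tilde z_t$ is always nonnegative or always nonpositive, as is automatic for SR-GD;
- the counting sensor with SR-SGD.

Let $\mathcal G$ be the $\sigma$-field generated by $S$, the indices, and the rounding randomness of the sensor coordinates. Write $s_t,\pi_t,O_t$ for the values at time $t$, and define
$$Z_t=Z^{s_t}(v_t),\qquad\Lambda=\tfrac1T\,\#\{t<T/2:\text{the state at time $t$ is on}\}.$$

**Lemma 5.** *In these runs, all iterates are admissible, the sensor path is $\mathcal G$-measurable, and the following hold.*

*(a) $\mathbb E[Z_T^2\mid\mathcal G]\le6R^2$ and $\mathbb E[Z_T\mid\mathcal G]\ge(\Lambda/7000-24\beta)R$.*

*(b) There is $W\ge0$ with $\mathbb E[W\mid\mathcal G]\le17\beta R$ such that, for all $z\ne0$,*
$$\Big|G_z(v_T,\tau_T)-\tfrac12(1-\langle s_T,z\rangle)Z_T\Big|\le W.$$

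*(c) If the state is never on, then $Z_T=0$. If it is first on at time $t_0$, then*
$$\langle s_T,\pi_T\rangle\ge\ell+\sum_{t_0\le t<T}\langle s_t,\pi_{t+1}-\pi_t\rangle.$$

*(d) For the sign sensor, block $i$ takes only the sign of the pushes $\tilde z_{t,i}$. Given $S$, the indices, and the past, a zero block becomes nonzero at step $t$ with probability at least $1-e^{-\eta\sqrt D|\tilde z_{t,i}|}$. A nonzero block becomes zero with probability at most $\beta^4/T$.*

**Lemma 6.** *Use the sign sensor with $m=1$. Suppose $\sigma\in\{\pm1\}$ satisfies $\sigma\tilde z_t\ge0$ at every step. Then $\Gamma=f(w_T;-\sigma)-f(w_T;\sigma)$ is nonnegative, and*
$$\mathbb E[\Gamma\mid S]\gtrsim\sqrt N\ \mathbb P(u_t\ne0\text{ for some }t\le T_1\mid S).$$

**The distribution.** For Theorems 1 and 2, $\mathcal D$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$, and $\bar z$ is the mean of $S$. For $j\ge m$, a coordinate $X$ of $z^1+\dots+z^j$ has $\mathbb EX^2=j/m$ and $\mathbb EX^4\le4(j/m)^2$. Since $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$,
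$$\mathbb E\|z^1+\dots+z^j\|^2=j,\qquad\mathbb E\|z^1+\dots+z^j\|_1\ge\tfrac12\sqrt{mj}.\tag{6}$$

With $J$ and $n_*$ as in (3), put $\hat z=\frac1n\sum_{j\in J}z^j$ and $\delta(z)=\frac1n\sum_{j\in J}(\mathbb 1[z^j=z]-\frac1{2m})$ for $z\ne0$. Then $\sum_z\delta(z)=0$, $\sum_z\delta(z)z=\hat z$, and $\mathbb E\|\delta\|_1\le\sqrt{2mn_*}/n$. The random variable in (3) is $-\sum_z\delta(z)f(w_T;z)$, so Lemma 5(b) gives
$$\varepsilon_g\ge\frac1{\sqrt{D_0}}\mathbb E\sum_i\hat z_i\langle\mathbf 1,u_{T,i}\rangle+\frac\lambda2\mathbb E[\langle s_T,\hat z\rangle Z_T]-25\beta\lambda R\frac{\sqrt{mn_*}}n.\tag{7}$$

### B.2 Proof of the lower bound in Theorem 1

We use the sign sensor. Let $m_*=\min\{N/\sqrt n,d,n\}$.

**Case $m_*\ge C_1$.** Take $m=\lfloor m_*/C_1\rfloor$. Condition (4) holds because $m_*\le(N/\sqrt n)^{2/3}n^{1/3}=N^{2/3}$.

By Lemma 5(d), block $i$ stays zero through time $T_1$ with probability at most $\mathbb E\exp(-\eta T_1\sqrt D|\bar z_i|)$. Here $\eta T_1\sqrt D/\sqrt{mn}\gtrsim C_1$. By the Berry–Esseen theorem, $\sqrt{mn}\,\bar z_i$ is within Kolmogorov distance $O(\sqrt{m/n})=O(C_1^{-1/2})$ of a standard Gaussian. So this probability is at most $\beta^4$ for large $C_1$.

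Let $Y$ be the number of such blocks plus the total number of times that a block returns to zero. Then $\mathbb EY\le2\beta^4m$, so the event $E=\{Y\le\beta^2m\}\in\mathcal G$ has probability at least $1-2\beta^2$.

On $E$, the state is on at all times $t\ge T_1$, so $\Lambda\ge1/4$. At time $t_0$, at most $\beta^2m$ blocks are zero. Therefore
$$\sum_{t\ge t_0}\|\pi_{t+1}-\pi_t\|_1\le\beta^2m+2Y\le3\beta^2m,$$
and Lemma 5(c) gives $\langle s_T,\pi_T\rangle\ge(1-4\beta^2)m$. Hence $s_T$ agrees with the signs of $\bar z$ outside at most $4\beta^2m$ coordinates. Whether or not $E$ occurs,
$$\langle s_T,\bar z\rangle\ge\|\bar z\|_1\mathbb 1_E-(4\beta+\mathbb 1_{E^c})\sqrt m\,\|\bar z\|.$$
Lemma 5(a), (6), and the Cauchy–Schwarz inequality now give
$$\mathbb E[\langle s_T,\bar z\rangle Z_T]\ge\Big(\frac{1/2-2\beta}{30000}-18\beta\Big)R\sqrt{\frac mn}\ge10^{-5}R\sqrt{\frac mn}.$$
In (7) we have $\hat z=\bar z$, and the first term is nonnegative by Lemma 5(d). Thus
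$$\varepsilon_g\gtrsim\sqrt{Nm_*/n}=\min\{N/n^{3/4},\sqrt{Nd/n},\sqrt N\}.$$

**Case $m_*<C_1$.** Then $N<C_1\sqrt n$. Take $m=1$ and a sign $\sigma$ with $\sigma\bar z\ge0$. The generalization gap equals $|\bar z|\Gamma/2\ge0$. By the Paley–Zygmund inequality, $|\bar z|\ge1/(2\sqrt n)$ with probability at least $3/16$. For such a dataset, the sensor becomes nonzero by time $T_1$ with probability $\gtrsim N/\sqrt n$, by Lemma 5(d). Lemma 6 gives $\varepsilon_g\gtrsim N^{3/2}/n$. ∎

### B.3 Proof of the lower bound in Theorem 2

Use the counting sensor with $m=\lfloor\min\{d,T\}/C_1\rfloor$. Condition (4) holds since $N^{2/3}=T^{2/3}d^{1/3}$. For large $C$, we have $\beta^{-4}\le m\le T/8$ and $T\le\beta^4n$.

**The sensor tracks the data.** Let $J_t$ be the set of indices drawn before time $t$. Put $U_t=\sum_{j\in J_t}z^j$ and $U_t'=\sum_{t'<t}z^{j_{t'}}$. Counting ordered pairs of equal indices gives
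$$\mathbb E\|U_t'\|^2\le2T,\qquad\mathbb E\|U_t'-U_t\|^2\le t^2/n,\qquad\mathbb E(t-|J_t|)\le t^2/n.$$
We have $u_{t+1}=(1-\theta)u_t+z^{j_t}+\zeta_t$, where the rounding error $\zeta_t$ is conditionally centered with second moment at most $\theta\|u_t\|_1\le\beta^4$. Hence $\|u_t-U_t'\|_{L^2}\le\beta^4\max_{t'}\|u_{t'}\|_{L^2}+\beta^2\sqrt T$. It follows that
$$\|u_t\|_{L^2}\le2\sqrt T,\qquad\|u_t-U_t\|_{L^2}\le3\beta^2\sqrt T.\tag{8}$$
Since $\hat z=U_T/n$ and $\mathbb E\|U_T\|^2\ge T/2$, the first term of (7) is nonnegative.

**The state is often on.** For $t\ge T/4$, we have $|J_t|\ge T/8$ with probability at least $1-2\beta^4$. By (6) and (8), $\mathbb E\|u_t\|_1\ge\sqrt{mT}/6=2\ell$ and $\mathbb E\|u_t\|_1^2\le4mT$. The Paley–Zygmund inequality shows that the state is on with probability at least $1/576$. Thus $\mathbb E\Lambda\ge1/2880$, and Lemma 5(a) gives $\mathbb EZ_T\ge4\cdot10^{-8}R$.

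**The encoded signs correlate with the data.** By Lemma 5(c), $\langle s_T,U_T\rangle Z_T\ge(\ell-X)Z_T$, where
$$X=\Big|\sum_{t_0\le t<T}\langle s_t,u_{t+1}-u_t\rangle\Big|+\|u_T-U_T\|_1$$
and the sum is empty if the state is never on. Given $S$ and the past, a summand has mean $\langle s_t,\bar z-\theta u_t\rangle$ and variance at most $2$. Also, $t_0$ is a stopping time. Separating the predictable and martingale parts,
$$\|X\|_{L^2}\le\sqrt m\Big(\frac T{\sqrt n}+2\beta^4\sqrt T\Big)+\sqrt{2T}+3\beta^2\sqrt{mT}\le7\beta^2\sqrt{mT}.$$
Therefore $\mathbb E[\langle s_T,U_T\rangle Z_T]\ge\ell\,\mathbb EZ_T-\sqrt6R\|X\|_{L^2}\ge3\cdot10^{-9}R\sqrt{mT}$. By (7),
$$\varepsilon_g\gtrsim\sqrt{NmT}/n\asymp d^{1/4}T\sqrt{\min\{T,d\}}/n.\qquad∎$$

### B.4 Proof of the lower bounds in Theorem 3

Use the sign sensor with $m=1$, and let $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$. On $S$, Lemma 6 applies with both signs, so $f(A(S);1)=f(A(S);-1)$. Comparing the two runs at these two test points gives
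$$2\varepsilon_{us}\ge\mathbb E[f(A(S');-1)-f(A(S');1)].$$
On $S'$, a zero sensor becomes nonzero in one step with probability at least $1-e^{-\eta\sqrt D/n}$ for SR-GD. For SR-SGD, the probability is at least $(1-e^{-\eta\sqrt D})/n\gtrsim1/n$. So the sensor becomes nonzero by time $T_1$ with probability $\gtrsim\min\{1,N/n\}$ and $\gtrsim T/n$, respectively. Lemma 6 finishes the proof. ∎

### B.5 Proof of Lemma 4

We use the interpolation theorem of Taylor et al. (2017). Values $V(a)$ and gradients $g(a)$ on a finite set extend to a convex $M$-smooth function if and only if, for all pairs $a,\tilde a$,
$$B:=V(\tilde a)-V(a)-\langle g(a),\tilde a-a\rangle\ge\frac1{2M}\|g(a)-g(\tilde a)\|^2.$$
On the admissible set, take $g=\theta\nabla Q+\gamma-p$ and
$$V(a)=\theta Q(a)+P\sum_{b,j}\phi(y_{bj}+y'_{bj}),\qquad\phi(l)=(|2l-1|-2)_+.$$
Fix $a,\tilde a$, mark quantities at $\tilde a$ with a tilde, and let $F=\|\nabla Q(a)-\nabla Q(\tilde a)\|^2$.

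**The term $\gamma$.** For $l=y_{bj}+y'_{bj}$, put $B_{bj}=\phi(\tilde l)-\phi(l)-\omega_{bj}(\tilde l-l)$. We claim that
$$B_{bj}\ge0,\qquad(\omega_{bj}-\tilde\omega_{bj})^2\le32B_{bj}+2(\alpha_b-\tilde\alpha_b)^2.$$
There are three cases.

- If $l,\tilde l$ lie in the same one of the four ranges defining $\omega$, then $B_{bj}=0$ and $|\omega_{bj}-\tilde\omega_{bj}|\le|\alpha_b-\tilde\alpha_b|$.
- If $\{l,\tilde l\}=\{0,1\}$, then $B_{bj}=\alpha_b\le1/2$ and $(\alpha_b+\tilde\alpha_b)^2\le8\alpha_b^2+2(\alpha_b-\tilde\alpha_b)^2$.
- Otherwise $B_{bj}\ge1/2$ and $|\omega_{bj}-\tilde\omega_{bj}|\le4$.

Since $\alpha_b=\|\nabla h_r(\xi_b)\|/(2r)$, summing gives
$$\|\gamma-\tilde\gamma\|^2\le64P^2\sum B_{bj}+P^2DF/r^2=64P^2\sum B_{bj}+\theta F/16.$$

**The term $p$.** This vector depends only on $\pi(u)$ and $O(a)$. If $\pi(u)\ne\pi(\tilde u)$, then $\|\nabla\Psi(u)-\nabla\Psi(\tilde u)\|\ge1$ for both sensors. If $O(a)\ne O(\tilde a)$, then $\|\nabla h_r(\xi_b)-\nabla h_r(\tilde\xi_b)\|\ge1$ for some $b$, because $r\ge1$. Thus $p\ne\tilde p$ implies $F\ge1$. Both vectors are nonnegative with squared norm at most $k/(4\eta^2T^2D)\le\theta/32$, so
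$$\|p-\tilde p\|^2\le\theta F/16.$$
Moreover $\langle p,\tilde a-a\rangle\ge0$, because $p$ is supported where $a$ is zero and $\tilde a$ is nonnegative.

**Interpolation.** Since $Q$ is convex and $1$-smooth, $B\ge\theta F/2+P\sum B_{bj}$. Using $\theta\le1/24$ and $P\le1/192$,
$$\|g-\tilde g\|^2\le3(\theta^2+\theta/8)F+192P^2\sum B_{bj}\le B.$$
So a convex $\frac12$-smooth interpolant $H_0$ exists.

Finally, $\theta\|\nabla\Psi\|$ is at most $\theta\sqrt m$ for the sign sensor and at most $\theta T\le\beta^4$ for the counting sensor. Hence each term in
$$\|g\|\le\theta\|\nabla\Psi\|+\theta r\sqrt{kq}+2P\sqrt d+\sqrt{\theta/32}$$
is at most $1/16$. Let $H$ be the infimal convolution of $H_0$ with $\frac14\|\cdot\|$. Its conjugate is $H_0^*$ restricted to the ball of radius $1/4$, which is still $2$-strongly convex. So $H$ is $\frac14$-Lipschitz and $\frac12$-smooth, and $\nabla H=\nabla H_0$ wherever $\|\nabla H_0\|\le1/4$. ∎

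### B.6 Proof of Lemma 5

We use the following lemma, proved in Appendix B.6.1.

**Lemma 7.** *Let $D\ge2$ and $\nu>0$. Let $\zeta\in\mathbb R^D$ have independent centered coordinates, each bounded by $2$ in absolute value and of variance at least $\nu/D$. For every $v\in\mathbb R^D$,*
$$\mathbb E\|v+\zeta\|\ge\|v\|+\frac\nu{8(\|v\|+\sqrt{\nu+4})}.$$

**Gradients.** Let $\bar G$ be the average of $G_z$ over the samples used in a step. It is convex, $1$-smooth, and invariant under orthogonal maps of each $v_b$. So $\nabla_{v_b}\bar G=\kappa_bv_b$ with $\kappa_b\in[0,1]$. A gradient of $G_z$ is a subgradient of $G_z^0$ at the proximal point, which gives
$$\kappa_b\|v_b\|\le1,\qquad\sum_b\kappa_b\|v_b\|\le\sqrt k,\qquad0\le\partial_\tau\bar G\le1.$$
Write $\theta\nabla h_r(\xi_b)=\theta_b\xi_b$, where $0\le\theta_b\le\theta$. At an admissible point, the gradient entries in $y_{bj}$ and $y'_{bj}$ are
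$$P\omega_{bj}+\theta_by_{bj}+\lambda\kappa_bv_{bj}\quad\text{and}\quad P\omega_{bj}+\theta_by'_{bj}-\lambda\kappa_bv_{bj}.\tag{9}$$
Both are at most $1/4+\lambda\le1/2$ in absolute value.

**Admissibility, (c), and (d).** The gradient in $u_i$ is $\theta\nabla_i\Psi(u)-\tilde z_{t,i}\mathbf 1/\sqrt{D_0}$. It involves no cell or clock coordinates, so the sensor path is $\mathcal G$-measurable.

For the sign sensor, a zero entry can move only in the direction of the push. A nonzero entry moves by at most one, and moves toward zero with probability at most $\eta\theta\le\beta^4/T$. In a zero block, each entry moves with probability $\eta|\tilde z_{t,i}|/\sqrt D$. This proves (d) and $u_t\in\mathcal U$. For the counting sensor, only the sampled coordinate can grow in absolute value, and by at most one, so $\|u_t\|_1\le t$.

An unoccupied cell has zero gradient unless $p$ acts on it. In an occupied cell, an entry $0$ of $x_b$ stays fixed, and an entry $1$ becomes $0$ with probability at most $\beta^4/T$. Hence $x_b$ stays binary and $O_{t+1}\subset c(s_t)$. Every coordinate moves by at most $2$ per step, so all iterates are admissible.

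In particular, $s_t$ is still feasible at time $t+1$, so $\langle s_{t+1},\pi_{t+1}\rangle\ge\langle s_t,\pi_{t+1}\rangle$. No cell is occupied up to time $t_0$, so $\langle s_{t_0},\pi_{t_0}\rangle=\|\pi_{t_0}\|_1\ge\ell$. This proves (c).

In the rest of the proof, all expectations are conditional on $\mathcal G$.

**Second moment.** By (9), the next value $v_b^+$ of $v_b$ has conditional mean $(1-\eta\theta_b-2\eta\lambda\kappa_b)v_b$, and this factor lies in $[0,1]$. At most $k$ cells are occupied. So the total rounding variance of $v$ in one step is at most
$$\eta\big(4PDk+k\sqrt{2D}\,\theta r+2\lambda\sqrt{Dk}\big)\le6\eta PDk.$$
Since $Z_t\le\|v_t\|$, we obtain $\mathbb EZ_t^2\le\mathbb E\|v_t\|^2\le6R^2$ for $t\le T$.

**The clock and (b).** Call step $t$ *active* if $Z_t+\tau_t>\eta T/2$. At other steps every $G_z$ is at its minimum value $0$, so $\nabla\bar G=0$. We have
$$\tau_t=\eta t/2+M_t-\eta\lambda\sum_{t'<t}\partial_\tau\bar G(v_{t'},\tau_{t'}),$$
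where $M_t$ is a martingale with $\mathbb EM_t^2\le\eta T\le\beta^2R^2$. An active step satisfies $Z_t+M_t>\eta(T-t)/2$, while $\mathbb E(Z_t+M_t)^2\le9R^2$. Therefore
$$\sum_{t<T}\mathbb P(t\text{ is active})\le\sum_{j\ge1}\min\Big\{1,\frac{36R^2}{\eta^2j^2}\Big\}\le\frac{12R}\eta.\tag{10}$$
It follows that $\mathbb E|\tau_T-\eta T/2|\le13\beta R$.

For $s\ne s_T$, the code property gives $Z^s(v_T)\le\min\{Z_T,\beta\|v_T\|\}$. So (b) holds with $W=\beta\|v_T\|+|\tau_T-\eta T/2|+1$, using $1\le\beta R$.

**Growth of an occupied cell.** The entries in (9) sum to $2P\omega_{bj}+\theta_b(y_{bj}+y'_{bj})$. These two terms never have opposite signs, so the sum is at least $2P\alpha_b$ in absolute value. For $|g|\le1/2$, the variance of $\mathsf{SR}(g)$ is at least $|g|/2$. Hence each coordinate of $v_b^+$ has variance at least $\eta P\alpha_b$, and Lemma 7 applies with
$$\nu=\eta P\alpha_bD=\frac{\rho^2}{2T}\min\Big\{1,\frac{\|\xi_b\|}r\Big\}.$$
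Suppose $\|v_b\|\le\rho$. Since $\|\xi_b\|\ge1$ and $\|v_b\|+2\le4\|\xi_b\|$, (5) gives $(\|v_b\|+2)/\nu\le8T/\rho$ and $\nu\ge\rho^2/T^2$. Consequently,
$$\frac\nu{8(\|v_b\|+2+\sqrt\nu)}\ge\frac\rho{72T}.$$
If $\|v_b\|>\rho$ or the cell is unoccupied, we use only Jensen's inequality. In every case, given the past,
$$\mathbb E\|v_b^+\|\ge(1-\eta\theta-2\eta\lambda\kappa_b)\|v_b\|+\frac{\rho\,\mathbb 1[b\in O_t]-\|v_b\|}{72T}.$$
Summing over cells and dividing by $\sqrt k$,
$$\mathbb EZ_{t+1}\ge\Big(1-\frac1{2T}\Big)\mathbb EZ_t+\frac{R\,\mathbb E|O_t|}{72Tk}-2\eta\lambda\,\mathbb P(t\text{ is active}).\tag{11}$$

**Number of occupied cells.** When the state is on, each cell of $c(s_t)\setminus O_t$ becomes occupied with probability $1-(1-\frac1{2TD})^D\in[\frac1{4T},\frac1{2T}]$. The upper bound gives $\mathbb E|O_t|\le k/2$ for all $t\le T$. So each such step occupies at least $k/(8T)$ new cells in expectation.

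Each occupation creates an entry $1$ in $x_b$, which survives until time $T$ with probability at least $1/2$. Surviving occupations belong to distinct cells. Hence $\mathbb E|O_t|\ge k\Lambda/16$ for $t\ge T/2$, a range containing at least $T/3$ steps. Unrolling (11), with $(1-\frac1{2T})^T\ge\frac12$ and (10), gives
$$\mathbb EZ_T\ge\frac{R\Lambda}{2\cdot72\cdot3\cdot16}-24\beta R.$$
This proves (a). ∎

#### B.6.1 Proof of Lemma 7

If one coordinate of $\zeta$ is multiplied by $t$, then $\mathbb E\|v+\zeta\|$ is convex in $t$ and minimized at $t=0$. We may therefore shrink the coordinates until every variance equals $\nu/D$.

Write $v=\|v\|e$ for a unit vector $e$, and let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $e$. With $0/0=0$,
$$\|v+\zeta\|\ge\langle e,v+\zeta\rangle+\frac{\|\zeta_\perp\|^2}{2(\|v\|+\|\zeta\|)}.$$
We have $\mathbb E\|\zeta_\perp\|^2=\nu(1-1/D)\ge\nu/2$. Also $\mathbb E\|\zeta\|^4\le\nu^2+4\nu$, so $\mathbb E\|\zeta\|^3\le\nu\sqrt{\nu+4}$. By the Cauchy–Schwarz inequality,
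$$\mathbb E\frac{\|\zeta_\perp\|^2}{\|v\|+\|\zeta\|}\ge\frac{(\mathbb E\|\zeta_\perp\|^2)^2}{\mathbb E[\|\zeta\|^2(\|v\|+\|\zeta\|)]}\ge\frac\nu{4(\|v\|+\sqrt{\nu+4})}.\qquad∎$$

### B.7 Proof of Lemma 6

By Lemma 5(d), $\pi_t\in\{0,\sigma\}$, and the state is on exactly when $\pi_t=\sigma$. By induction, $O_t\subset c(\sigma)$ at all times. The two code sets are disjoint, so $Z^{-\sigma}(v_T)=0$, and $s_T=\sigma$ whenever $Z_T>0$.

Let $\psi$ be the Moreau envelope of $(\tau-\eta T/2)_+$. At $w_T$ we have $G_\sigma\le\psi\le G_{-\sigma}$. The linear sensor term also contributes nonnegatively to $\Gamma$. Together with Lemma 5(b), this gives
$$\Gamma\ge\lambda\max\{0,\ Z_T-2W\}.$$

If the sensor becomes nonzero by time $T_1$, then by Lemma 5(d) it stays nonzero until time $T$ with probability at least $1/2$. On this $\mathcal G$-measurable event $\Lambda\ge1/4$, so
$$\mathbb E[Z_T-2W\mid\mathcal G]\ge(1/28000-58\beta)R\gtrsim\sqrt N.$$
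Since $\Gamma\ge0$ elsewhere and $\lambda\asymp1$, the claim follows. ∎
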